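\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cL}{\mathcal{L}}

\title{Clustering Heterogeneous Gaussian Mixtures Is Hard for Statistical Queries, Even with Equal Weights and Perfect Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-based clustering allows each cluster to have its own unknown covariance matrix. For $K$ well-separated Gaussian clusters in $\bR^p$, the best general algorithms cost a power of $p$ whose exponent grows linearly in $K$. The matching lower bound uses clusters of exponentially small weight. For equal weights, the best lower bound has been $p^{\Omega(\log K)}$, and an exponent polylogarithmic in $K$ is attainable when the clusters share a covariance matrix. In this paper, we show that this improvement does not extend to heterogeneous data in the statistical query (SQ) model. For every $K$ between a universal constant and $p$, we construct mixtures of $K$ \emph{equally weighted} Gaussians whose pairwise overlaps are arbitrarily small, or zero. Any SQ algorithm that labels half of the population correctly on them needs $p^{\Omega(K^{1/4})}$ queries or tolerance $p^{-\Omega(K^{1/4})}$. The exponent becomes $\Omega(\sqrt K)$ if weights of order $K^{-2}$ are allowed, and a corresponding bound holds for low-degree polynomial tests. The same mixtures are easy to cluster when the covariance matrices are known. The proof constructs $K$ Gaussians of balanced weights, supported on distinct lines in the plane, whose mixture matches the moments of the standard Gaussian up to degree polynomial in $K$.
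\end{abstract}

\section{Introduction}

Clustering under the Gaussian mixture model (GMM) is well understood for a few clusters with a common isotropic covariance matrix. There the semidefinite programming (SDP) relaxation of $K$-means \cite{PW} recovers all labels down to the information-theoretic threshold \cite{CY}. Clusters in applications usually have different shapes. The standard tool is then the expectation-maximization (EM) algorithm \cite{DLR}, which can stop at a bad local maximum even if the clusters are far apart \cite{Jin}.

Zhuang, Chen and Yang \cite{ZCY} proposed the likelihood adjusted SDP (LA-SDP) to bring the reliability of convex relaxation to such heterogeneous data. They proved exact recovery for balanced, suitably separated clusters whose covariance matrices are \emph{known}. For unknown covariance matrices they gave an alternating scheme, iLA-SDP, with a monotonicity guarantee. This leaves a basic question. If the clusters are balanced and very well separated, can any efficient method do without the covariance oracle?

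General algorithms for separated mixtures \cite{MV,BK,DHKK} have a dimension exponent that grows at least linearly in $K$. The ``parallel pancakes'' of Diakonikolas, Kane and Stewart \cite{DKS} show that statistical query (SQ) algorithms need $p^{\Omega(K)}$. However, some pancakes have weight $2^{-\Omega(K)}$, and Buhai and Steurer \cite{BS} showed that this feature is essential to the construction. Anderson et al.\ \cite{ABBKS} asked what happens when all weights are at least $1/\mathrm{poly}(K)$. For an unknown \emph{common} covariance matrix they obtained $p^{O(\log K)}$ samples and $p^{O(\log^2K)}$ time, up to factors depending only on $K$. An SQ lower bound of $p^{\Omega(\log K)}$ for equal weights followed \cite{DKKLP}. To our knowledge, no larger lower bound was known for balanced, separated clusters with different covariance matrices, so the exponent could have been anywhere between $\log K$ and $K$.

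{\bf Our contributions.} We show that in the SQ model the exponent is at least polynomial in $K$, for all sufficiently large $K\leq p$.

First, we prove a lower bound of $p^{\Omega(K^{1/4})}$ for exactly equal weights, and of $p^{\Omega(\sqrt K)}$ for weights at least of order $K^{-2}$ (Theorem~\ref{thm:main}). The bounds hold however small the overlaps are, including for mutually singular components. They rule out even an accuracy noticeably better than guessing. Yet when the overlaps are small, one eigenvector of each covariance matrix suffices to label the data. Thus the logarithmic exponent of the homogeneous model does not survive heterogeneity.

Second, we introduce the hard instance behind this result (Theorem~\ref{thm:match}). The clusters lie near hyperplanes that fan out around a common axis, and they have different means and spreads within those hyperplanes. The unequal spreads let clusters of large weight reproduce the far tail of a Gaussian, which parallel pancakes cannot do.

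Section~\ref{sec:model} describes the model. Section~\ref{sec:main} states the results and compares them with the homogeneous case, and Section~\ref{sec:disc} discusses their limits. All proofs are in the Appendix.

\section{Model-based clustering: a statistical query formulation}\label{sec:model}

Consider the GMM $P=\sum_{k=1}^K w_kP_k$ on $\bR^p$, where $P_k=N(\mu_k,\Sigma_k)$ and $\Sigma_k\succeq0$. For nonsingular covariance matrices, we measure centroid separation and heterogeneity as in \cite{ZCY}:
\[
\Delta^2=\min_{k\ne l}\|\Sigma_k^{-1/2}(\mu_k-\mu_l)\|^2,\qquad
M=\max_{k\ne l}\|\Sigma_l^{1/2}\Sigma_k^{-1}\Sigma_l^{1/2}\|_{\rm op}.
\]
A clustering rule is a measurable map $\hat z:\bR^p\to[K]$. Its accuracy is
\[
\mathrm{acc}(\hat z;P)=\max_{\pi}\sum_{k=1}^Kw_k\,P_k\big(\hat z=\pi(k)\big),
\]
where $\pi$ runs over the permutations of $[K]$. A constant rule has accuracy $\max_kw_k$.

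An SQ algorithm \cite{Kearns,FGRVX} adaptively submits measurable functions $\psi:\bR^p\to[-1,1]$. For each one, an oracle returns some number within a tolerance $\tau$ of $\E_P\psi$. After at most $q$ queries, the algorithm outputs a clustering rule. It may be randomized, and its computation between queries is unrestricted. An average over $n$ data points corresponds to $\tau$ of order $n^{-1/2}$, so $q/\tau^2$ is a natural measure of cost.

Throughout, $\gamma_p=N(0,\Id_p)$, $g$ is a standard normal variable, and $c,C$ are positive universal constants that may change from line to line.

\section{Lower bounds for clustering heterogeneous data}\label{sec:main}

\subsection{Hardness under unknown covariance matrices}

For a small universal constant $c_0>0$, we treat two settings together:
\begin{itemize}
\item[(a)] all weights equal $1/K$, and $m=\lfloor c_0K^{1/4}\rfloor$;
\item[(b)] all weights lie in $[c_0K^{-2},\,3/K]$, and $m=\lfloor\sqrt K/32\rfloor$.
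\end{itemize}
A \emph{frame} is a matrix $V\in\bR^{p\times2}$ with orthonormal columns. Random frames are uniformly distributed.

\begin{thm}[\bf Hardness of clustering balanced heterogeneous mixtures]\label{thm:main}
There is a universal constant $K_0$ with the following property. Let $K_0\leq K\leq p$ and $\delta\in[0,1/2]$. In each of the settings (a) and (b), there are $K$-component Gaussian mixtures $P_V=\sum_kw_kP_{V,k}$ on $\bR^p$, indexed by frames $V$, such that:
\begin{itemize}
\item[(i)] \emph{Separation.} We have $\delta\,\Id_p\preceq\Sigma_k\preceq\Id_p$, and any two components are at total variation distance at least $1-K^4\sqrt\delta$. If $\delta>0$, then $\Delta^2\geq K^{-8}/\delta$ and $M\leq1/\delta$. A rule that uses only the bottom eigenvectors of $\Sigma_1,\dots,\Sigma_K$ has accuracy at least $1-K^5\sqrt\delta$.
\item[(ii)] \emph{Statistical queries.} There are oracles of tolerance $\tau$ for the $P_V$ such that the output $\hat z$ of any algorithm making at most $q$ queries satisfies
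\[
\E\,\mathrm{acc}(\hat z;P_V)\leq\max_kw_k+p^{-1/10}+\frac{q}{\tau^2}\,p^{-m/4}.
\]
The expectation is over a random frame and the randomness of the algorithm.
\item[(iii)] \emph{Low-degree polynomials.} Let $\mathbf X$ consist of $n\leq p^{m/5}$ independent draws from $P_V$, for one random frame $V$. Let $\mathbf X^0$ consist of $n$ independent draws from $\gamma_p$. Every polynomial $\Phi$ of total degree at most $\sqrt p/8$ satisfies
\[
|\E\Phi(\mathbf X)-\E\Phi(\mathbf X^0)|\leq2p^{-m/40}\sqrt{\mathrm{Var}\,\Phi(\mathbf X^0)}.
\]
\end{itemize}
\end{thm}

In particular, expected accuracy $1/2$ on every member of the family requires $q/\tau^2\geq p^{m/4}/4$. This is $p^{\Omega(K^{1/4})}$ in setting (a) and $p^{\Omega(\sqrt K)}$ in setting (b). The algorithm may know everything about the mixture except $V$.

Parts (ii) and (iii) do not depend on $\delta$. Hence no lower bound on $\Delta$, and no upper bound on the overlaps, that is expressed in terms of $K$ and $p$ alone can remove the difficulty.

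\begin{rem}
When $\delta=0$, the components are supported on $K$ distinct hyperplanes through the origin, so the task is noiseless subspace clustering. It is statistically easy. Almost surely, any other such hyperplane contains at most $p-2$ data points from each cluster. Once each cluster has $Kp$ points, exhaustive search therefore finds the supports. For \emph{centered} Gaussians on subspaces, the dimension exponent is a universal constant \cite{ABBKS}. Our means have norm only $O(\sqrt{\log K})$.
\end{rem}

\subsection{Moment matching in the plane: a quadrature construction}\label{sec:constr}

The mixture $P_V$ is standard Gaussian on the orthogonal complement of the range of $V$, so the construction takes place in the plane. Fix a large universal constant $C_0$, and let $\kappa>1$ solve
\begin{equation}\label{eq:kappa}
e^{\kappa}=C_0m^2\kappa .
\end{equation}
Thus $\kappa\sim2\log m$. We use the one-dimensional Gaussians
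\begin{equation}\label{eq:ellipse}
N\big(a(\lambda),\,1-\lambda\big),\qquad a(\lambda)=\sqrt{2\kappa\lambda(1-\lambda)},\qquad 0\leq\lambda\leq1,
\end{equation}
whose means and variances trace half of an ellipse. Let $J=[m^{-6},1-m^{-6}]$.

\begin{thm}[\bf Moment matching by Gaussians on distinct lines]\label{thm:match}
Let $K\geq K_0$. In each of the settings (a) and (b), there are weights $w_k$ as specified there, numbers $\lambda_k\in J$ and unit vectors $e_k\in\bR^2$ with the following properties. Any two of the lines $\bR e_k$ meet at an angle of at least $K^{-2}$, and the mixture
\begin{equation}\label{eq:planar}
\sum_{k=1}^Kw_k\,N\big(a(\lambda_k)e_k,\,(1-\lambda_k)e_ke_k^\top\big)
\end{equation}
has the same moments as $\gamma_2$ up to degree $2m$.
\end{thm}

Equally spaced directions take care of the angular moments. The difficulty is to match the even moments of the radius $R=\|Z\|$, $Z\sim\gamma_2$, without small weights. For an even polynomial $Q$ of degree at most $2m$, define
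\[
f_Q(\lambda)=\E\,Q\big(a(\lambda)+\sqrt{1-\lambda}\,g\big).
\]
Only even powers of $a(\lambda)$ and $\sqrt{1-\lambda}$ occur, so $f_Q$ is a polynomial of degree at most $2m$. Let $\alpha(d\lambda)=d\lambda/(\pi\sqrt{\lambda(1-\lambda)})$ be the arcsine law. The next inequality is the core of the paper.

\begin{prop}[\bf Positivity on the ellipse controls the radial law]\label{prop:key}
Let $m$ be sufficiently large, and let $Q$ be an even polynomial of degree at most $2m$. If $f_Q\geq0$ on $[0,1]$, then
\[
\int_0^1f_Q\,d\alpha\leq Cm^2\,\E\,Q(R).
\]
\end{prop}

The polynomial $Q$ may change sign, so even the conclusion $\E Q(R)\geq0$ is not evident. By duality, the proposition places the even moments of $R$ inside the convex hull of those of \eqref{eq:ellipse}, with an inverse polynomial margin. Such a margin allows the weights to be prescribed. The following lemma is a version of Kane's design theorem \cite{Kane}, and we include a proof.

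\begin{lem}[\bf Quadrature with prescribed weights]\label{lem:design}
Let $\mathcal F$ be a finite-dimensional space of polynomials containing the constants, and let $\cL$ be a linear functional on $\mathcal F$ with $\cL(1)=1$. Suppose that, for some $N>0$,
\[
\int_J|f'|\,d\lambda\leq N\cL(f)\qquad\text{for all $f\in\mathcal F$ with $f\geq0$ on $J$.}
\]
Then for any $\omega_1,\dots,\omega_b\in(0,1/N]$ with sum $1$, there are $t_1,\dots,t_b\in J$ such that $\sum_i\omega_if(t_i)=\cL(f)$ for all $f\in\mathcal F$.
\end{lem}

\subsection{Connections between heterogeneous and homogeneous mixtures}

Gaussian moments of degree $2m$ are determined at distance about $\sqrt m$ from the origin. In a balanced mixture that matches them, all means have norm $O(\sqrt{\log K})$. If all components are thin in one common direction, nothing can supply the tail in that direction. This is the obstruction found in \cite{BS}, and it extends to moderate heterogeneity.

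\begin{prop}[\bf Moment matching needs strong heterogeneity]\label{prop:converse}
There is a universal constant $C$ with the following property. Suppose a mixture of $K\geq2$ nonsingular Gaussians has weights at least $w$ and satisfies $\Delta^2\geq CM\log(2/w)$. Then it differs from $\gamma_p$ in some moment of degree at most $C\log(2/w)$.
\end{prop}

For $\delta>0$, our mixtures satisfy $\Delta^2\geq M/K^8$ and match moments up to degree polynomial in $K$. Hence the dependence on $M$ in Proposition~\ref{prop:converse} is sharp up to a factor polynomial in $K$.

Our construction escapes the obstruction in two ways. First, different components are thin in different directions. Second, the density ratio of $N(a(\lambda),1-\lambda)$ to $N(0,1)$ peaks at $a(\lambda)/\lambda$, with height $e^{\kappa(1-\lambda)}/\sqrt{1-\lambda}$. As $\lambda$ decreases to zero, the peak moves arbitrarily far out while its height stays polynomial in $m$. A component of inverse polynomial weight can therefore carry a part of the tail whose probability is exponentially small.

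\section{Discussion}\label{sec:disc}

Balance and separation do not substitute for knowledge of the cluster shapes, at least for statistical queries and low-degree tests. These are restricted models, and Theorem~\ref{thm:main} is not an unconditional statement about iLA-SDP or other algorithms that work with individual data points. Lattice methods can beat such bounds on some nearly noiseless instances \cite{ZSWB}. Our instances need not be nearly noiseless, since $\delta=K^{-20}$ already gives overlaps of at most $K^{-6}$.

Two questions remain open. The first is the exact exponent: for equal weights there is a gap between our $K^{1/4}$ and the linear exponent of general algorithms. The second concerns separation that dominates heterogeneity. The recovery theorem of \cite{ZCY} asks for $\Delta^2$ of order at least $M^{7/2}\log n$, which our instances with small $\delta$ do not satisfy. Proposition~\ref{prop:converse} suggests that a logarithmic exponent may be attainable in that regime without the oracle.

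\appendix
\section{Appendix}

{\bf Related works.} Optimal error rates for anisotropic mixtures with comparable, well-conditioned covariance matrices are studied in \cite{CZ,HG}. The computational cost of an unknown common covariance matrix is studied in \cite{DDW,BS,ABBKS}. The closest lower bounds are \cite{DKS,DKPZ,DKKLP}, whose hard mixtures have a common covariance matrix.

Hiding a moment-matching distribution in a random subspace is the method of \cite{DKS}. That it needs no bound on the $\chi^2$-divergence was shown in \cite{DKRS}, and the passage to low-degree polynomials follows the approach of \cite{BBHLS}. We give direct proofs of the versions that we need. Design theory was used for equal weights in \cite{DKKLP}. The new ingredients here are the configuration \eqref{eq:planar} and Proposition~\ref{prop:key}.

\subsection{Proof of the theorems and propositions}

We use the classical inequalities of Markov and Bernstein \cite{BE}. If $u$ is a polynomial of degree at most $d$, with $d\geq1$, then on any interval of length $\ell$,
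\begin{equation}\label{eq:markov}
\sup|u'|\leq\frac{2d^2}{\ell}\sup|u|,\qquad\text{and consequently}\qquad\sup|u|\leq\frac{Cd^2}{\ell}\int|u|\,d\lambda .
\end{equation}
A trigonometric polynomial $T$ of degree at most $d$ satisfies $\int_0^{2\pi}|T'|\leq d\int_0^{2\pi}|T|$. The substitution $\lambda=(1-\cos\theta)/2$ gives
\begin{equation}\label{eq:bernstein}
\int_0^1|u'|\,d\lambda\leq\pi d\int_0^1|u|\,d\alpha,\qquad\text{and consequently}\qquad\sup_{[0,1]}|u|\leq Cd\int_0^1|u|\,d\alpha .
\end{equation}
We also use the Riesz extension theorem. If a subspace of $C(J)$ contains the constants, then every linear functional on it that is nonnegative on nonnegative functions is integration against a positive measure on $J$.

\subsubsection{Proof of Proposition~\ref{prop:key}}

Until the last step, the constants do not depend on $C_0\geq1$. We take $m$ large enough that $2\leq\kappa\leq m^2$. Write
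\[
f=f_Q,\qquad f^0(\lambda)=\E\,Q(\sqrt{1-\lambda}\,g),\qquad h=\sqrt{2\kappa}.
\]
Then $f^0$ is a polynomial of degree at most $m$, and $f(0)=f^0(0)=\E Q(g)$.

\emph{Step 1: two exact identities.} Let $\phi_h(z)=\cosh(hz)e^{-z^2/2}$ and $\Psi_h(y)=\E[Q(g)\phi_h(yg)]$. Define $\phi_0$ and $\Psi_0$ in the same way with $h$ replaced by $0$. We link $y\geq0$ to $\lambda\in[0,1)$ by $\lambda=y^2/(1+y^2)$. Since $Q$ is even, $\cosh$ may be replaced by $\exp$ in $\Psi_h$. Completing the square gives
\begin{equation}\label{eq:Psi}
\Psi_h(y)=\sqrt{1-\lambda}\,e^{\kappa\lambda}f(\lambda),\qquad\Psi_0(y)=\sqrt{1-\lambda}\,f^0(\lambda).
\end{equation}
As $dy/y=d\lambda/(2\lambda(1-\lambda))$, we have
\begin{equation}\label{eq:change}
\Psi_h(y)\frac{dy}{y^2}=\frac{f(\lambda)e^{\kappa\lambda}}{2\lambda^{3/2}}\,d\lambda,\qquad
\Psi_h(y)\frac{dy}{y}=\frac{f(\lambda)e^{\kappa\lambda}}{2\lambda\sqrt{1-\lambda}}\,d\lambda .
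\end{equation}
Consider the absolutely convergent integrals
\[
A=\int_0^\infty\frac{\phi_h(z)-1}{z^2}\,dz,\qquad B=\int_0^\infty\frac{\phi_h(z)-\phi_0(z)}{z}\,dz .
\]
The radius $R$ has density $re^{-r^2/2}$, so $\E[|g|Q(g)]=\sqrt{2/\pi}\,\E Q(R)$. Fubini's theorem and the substitution $z=y|g|$ yield
\begin{align}
\int_0^\infty\frac{\Psi_h(y)-f(0)}{y^2}\,dy&=A\sqrt{2/\pi}\;\E Q(R),\label{eq:id1}\\
\int_0^\infty\frac{\Psi_h(y)-\Psi_0(y)}{y}\,dy&=Bf(0).\label{eq:id2}
\end{align}
Note that $\phi_h(z)=\frac12e^{\kappa}(e^{-(z-h)^2/2}+e^{-(z+h)^2/2})$, and that the range $z\leq h/2$ contributes $O(h^2e^{3\kappa/4})$ to $A$ and to $B$. Hence $A\sim\sqrt{\pi/2}\,e^\kappa/h^2$ and $B\sim\sqrt{\pi/2}\,e^\kappa/h$ as $h\to\infty$. By \eqref{eq:kappa},
\begin{equation}\label{eq:AB}
0<A\leq CC_0m^2,\qquad B\geq cC_0m^2\sqrt\kappa .
\end{equation}
The only negative term in \eqref{eq:id1} involves $f(0)$. We will use \eqref{eq:id2} to show that it is small.

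\emph{Step 2: the endpoint $\lambda=0$.} Let $\lambda_0=\varepsilon/m^2$ for a small universal $\varepsilon>0$. The corresponding $y_0$ lies between $\sqrt\varepsilon/m$ and $2\sqrt\varepsilon/m$. Set
\[
I=\int_{\lambda_0}^1f(\lambda)e^{\kappa\lambda}\lambda^{-3/2}\,d\lambda .
\]
Define a polynomial $F$ of degree $2(m-1)$ by $F(\sin^2\theta)=\big(\sin(m\theta)/(m\sin\theta)\big)^4$. Then $F(0)=1$, and on $(0,1]$,
\[
0\leq F(\lambda)\leq\min\{1,(m^2\lambda)^{-2}\}\leq(m^2\lambda)^{-3/2}.
\]
The polynomial $fF$ is nonnegative on $[0,1]$ and has degree at most $4m$. By \eqref{eq:markov}, its supremum $U$ there satisfies
\[
U\leq Cm^2(\lambda_0U+m^{-3}I).
\]
For small $\varepsilon$ this gives $U\leq CI/m$, with $C$ independent of $\varepsilon$. Markov's inequality also gives $F\geq1/2$ on $[0,\lambda_0]$ and $|(fF)'|\leq CmI$ on $[0,1]$. Since $f\geq fF$, we get
\begin{equation}\label{eq:near0}
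f(0)-CmI\lambda\leq f(\lambda)\leq CI/m\qquad(0\leq\lambda\leq\lambda_0).
\end{equation}
On this interval $\sqrt{1-\lambda}\,e^{\kappa\lambda}\geq1$ and $\lambda\leq y^2$. So the part of the integral in \eqref{eq:id1} over $[0,y_0]$ is at least $-CmIy_0\geq-C\sqrt\varepsilon I$. We now fix $\varepsilon$ so that this is at least $-I/8$. By \eqref{eq:change}, the rest of the integral equals $I/2-f(0)/y_0$. Therefore
\begin{equation}\label{eq:lower}
A\sqrt{2/\pi}\;\E Q(R)\geq\tfrac38I-Cmf(0).
\end{equation}

\emph{Step 3: the endpoint $\lambda=1$.} On $[1-1/\kappa,1]$, the function $e^{\kappa\lambda}$ varies by a factor $e$. Applying \eqref{eq:markov} to $f$ on this interval shows that $fe^{\kappa\lambda}\leq Cm^2\kappa I$ there. Splitting the next integral at $1-\lambda=1/(m^2\kappa)$, we obtain
\begin{equation}\label{eq:near1}
\int_{1/2}^1\frac{f(\lambda)e^{\kappa\lambda}}{\sqrt{1-\lambda}}\,d\lambda\leq m\sqrt\kappa\,I+Cm^2\kappa I\cdot\frac{2}{m\sqrt\kappa}\leq Cm\sqrt\kappa\,I .
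\end{equation}
We can now bound $\int f\,d\alpha$. The interval $[0,\lambda_0]$ contributes at most $CI$ by \eqref{eq:near0}. The interval $[\lambda_0,1/2]$ contributes at most $CI$ by the definition of $I$. The interval $[1/2,1]$ contributes at most $Ce^{-\kappa/2}m\sqrt\kappa\,I\leq CI$, by \eqref{eq:near1} and \eqref{eq:kappa}. Together with \eqref{eq:bernstein}, this gives
\begin{equation}\label{eq:global}
\int_0^1f\,d\alpha\leq CI,\qquad S:=\sup_{[0,1]}f\leq CmI .
\end{equation}

\emph{Step 4: a maximum principle.} We claim that $0\leq f^0\leq S$ on $[0,1]$. The function $H(x,t)=\E\,Q(x+\sqrt{1-t}\,g)$ is even in $x$. Start a Brownian motion $W$ from the point $0$ at time $\lambda\in(0,1)$. Then $H(W_t,t)$ is a martingale on $[\lambda,1]$. Let $T$ be the first time at which $|W_t|=a(t)$. Since $a(1)=0$, we have $T\leq1$. Optional stopping gives
\[
f^0(\lambda)=H(0,\lambda)=\E\,H(W_T,T)=\E f(T)\in[0,S].
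\]
The claim at the endpoints follows by continuity.

\emph{Step 5: conclusion.} By Step 4 and Markov's inequality, $|f'|$ and $|(f^0)'|$ are at most $8m^2S$ on $[0,1]$. Since $f(0)=f^0(0)$ and $\kappa\leq m^2$, \eqref{eq:Psi} gives $|\Psi_h(y)-\Psi_0(y)|\leq Cm^2Sy^2$ for $y\leq y_0$. For $y>y_0$ we use $\Psi_0\geq0$. Then \eqref{eq:id2}, \eqref{eq:change}, \eqref{eq:near1} and \eqref{eq:global} imply
\[
Bf(0)\leq Cm^2Sy_0^2+\int_{\lambda_0}^1\frac{f(\lambda)e^{\kappa\lambda}}{2\lambda\sqrt{1-\lambda}}\,d\lambda\leq Cm\sqrt\kappa\,I .
\]
By \eqref{eq:AB}, $mf(0)\leq CI/C_0$. Fix $C_0$ so large that the right side of \eqref{eq:lower} is at least $I/4$. The bounds on $A$ now give $I\leq Cm^2\E Q(R)$, and \eqref{eq:global} completes the proof. \hfill$\blacksquare$

\subsubsection{Proof of Lemma~\ref{lem:design}}

Cut $[0,1]$ into consecutive cells of lengths $\omega_1,\dots,\omega_b$. For a probability measure $\nu$ on $J$, let $t_i(\nu)\in J$ be the average of its quantile function over the $i$-th cell. Each $t_i$ is weakly continuous in $\nu$. Put
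\[
\mathcal E_\nu(f)=\int f\,d\nu-\sum_i\omega_if(t_i(\nu)).
\]
The quantile function maps the cells into closed intervals with disjoint interiors, and $t_i(\nu)$ lies in the $i$-th of them. Hence $|\mathcal E_\nu(f)|\leq N^{-1}\int_J|f'|\,d\lambda$.

It follows that $\cL+\mathcal E_\nu$ is nonnegative on the elements of $\mathcal F$ that are nonnegative on $J$, and that it takes the value $1$ at $1$. By the Riesz extension theorem, the set $\mathcal M(\nu)$ of probability measures on $J$ representing this functional is nonempty. It is convex, and the map $\nu\mapsto\mathcal M(\nu)$ has closed graph.

The Kakutani--Fan--Glicksberg theorem \cite{Gl} gives a fixed point for any such map on a compact convex subset of a locally convex Hausdorff space. Thus some $\nu$ belongs to $\mathcal M(\nu)$. For this $\nu$ we have $\int f\,d\nu=\cL(f)+\mathcal E_\nu(f)$, which is the desired identity. \hfill$\blacksquare$

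\subsubsection{Proof of Theorem~\ref{thm:match}}

\emph{Step 1: restriction to $J$.} Suppose only that $f=f_Q\geq0$ on $J$, and let $S=\sup_{[0,1]}|f|$. By Markov's inequality, $f+\beta\geq0$ on $[0,1]$ for $\beta=8S/m^4$. Apply Proposition~\ref{prop:key} to $Q+\beta$ and use \eqref{eq:bernstein}:
\[
\int_0^1(f+\beta)\,d\alpha\leq Cm^2\big(\E Q(R)+\beta\big),\qquad S\leq\beta+Cm^3\big(\E Q(R)+\beta\big).
\]
For large $m$, the second inequality gives $S\leq Cm^3\E Q(R)$, and hence $\beta\leq\E Q(R)$. The first inequality and \eqref{eq:bernstein} then give
\begin{equation}\label{eq:J}
\int_Jf\,d\alpha\leq C_1m^2\,\E Q(R),\qquad\int_J|f'|\,d\lambda\leq C_1m^3\,\E Q(R)
\end{equation}
for a universal $C_1$. Applied to $\pm Q$, this shows that $f_Q=0$ implies $\E Q(R)=0$. So $\cL(f_Q):=\E Q(R)$ is a well-defined linear functional on the space $\mathcal F$ of all $f_Q$, and $\cL(1)=1$.

\emph{Step 2: the radial moments.} In both settings $K\geq1024m^2$. Since $2m+1$ and $2m+3$ are coprime, we can write $K=s_1+\dots+s_b$ with $s_i\in\{2m+1,2m+3\}$. We call the summands blocks. We seek block weights $\omega_i>0$ and nodes $t_i\in J$, not necessarily distinct, such that
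\begin{equation}\label{eq:radial}
\sum_{i=1}^b\omega_if(t_i)=\cL(f)\qquad(f\in\mathcal F).
\end{equation}
Each of the $s_i$ components in block $i$ will have parameter $\lambda_k=t_i$ and weight $\omega_i/s_i$.

In setting (a), take $\omega_i=s_i/K$. If $c_0$ is small, then $\omega_i\leq1/(C_1m^3)$. Lemma~\ref{lem:design} and \eqref{eq:J} provide the nodes, and every component has weight $1/K$.

In setting (b), the functional $\cL(f)-(C_1m^2)^{-1}\int_Jf\,d\alpha$ is nonnegative when $f\geq0$ on $J$, by \eqref{eq:J}. So $\cL$ is represented by a probability measure $\nu$ on $J$ with $\nu\geq(C_1m^2)^{-1}\alpha|_J$. The Gauss quadrature rule for $\nu$ with $m+1$ nodes has its nodes in $J$ and is exact up to degree $2m+1$. Its weights are $\varpi_j=\int\ell_j^2\,d\nu$, where $\ell_j$ are the Lagrange polynomials of the nodes. Since $\alpha([0,1]\setminus J)\leq Cm^{-3}$, \eqref{eq:bernstein} implies
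\[
1\leq\sup_{[0,1]}\ell_j^2\leq Cm\int_J\ell_j^2\,d\alpha .
\]
Hence $\varpi_j\geq c/m^3$.

In this setting $2(m+1)\leq b\leq Cm$. Assign $\lceil\varpi_jb/2\rceil$ blocks to node $j$, which uses at most $b/2+m+1\leq b$ blocks. Give the remaining blocks to a node of largest weight. Divide the weight of each node equally among its blocks. Then \eqref{eq:radial} holds, and
\[
\frac{c}{m^3}\leq\min\Big\{\min_j\varpi_j,\ \frac1{(m+1)b}\Big\}\leq\omega_i\leq\frac2b .
\]
The component weights thus lie between $c/m^4$ and $2/(b(2m+1))$. For small $c_0$, this range is contained in $[c_0K^{-2},3/K]$.

\emph{Step 3: the directions.} Let $e(\theta)=(\cos\theta,\sin\theta)^\top$. Give the components of block $i$ the directions
\[
e(\theta_i+2\pi j/s_i),\qquad 0\leq j<s_i .
\]
Because $s_i$ is odd, their lines are distinct, with angles $\theta_i+(\pi/s_i)\mathbb Z$ modulo $\pi$. Choose the offsets $\theta_i$ one at a time. An earlier line is within angle $K^{-2}$ of a new line only for a set of offsets in $[0,\pi/s_i)$ of measure at most $2K^{-2}$. There are fewer than $K$ earlier lines, and $2/K<\pi/s_i$. So a suitable offset exists.

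Let $\Pi$ be a homogeneous polynomial of degree $d\leq2m$ on $\bR^2$, with average $\bar\Pi$ over the unit circle. The function $\Pi(e(\theta))$ is a trigonometric polynomial of degree less than $s_i$, so its average over the directions of any block is $\bar\Pi$. The expectation of $\Pi$ under \eqref{eq:planar} is therefore
\[
\bar\Pi\sum_i\omega_i\,\E\big(a(t_i)+\sqrt{1-t_i}\,g\big)^d .
\]
For odd $d$ we have $\bar\Pi=0$. For even $d$ the sum equals $\E R^d$, by \eqref{eq:radial}. In both cases the value is $\bar\Pi\,\E R^d=\E_{\gamma_2}\Pi$. \hfill$\blacksquare$

\subsubsection{Proof of Theorem~\ref{thm:main}}

Let $Y$ follow \eqref{eq:planar}, and let $Y_\delta=\sqrt{1-\delta}\,Y+\sqrt\delta\,Z$ with $Z\sim\gamma_2$ independent of $Y$. The moments of $Y_\delta$ still agree with those of $\gamma_2$ up to degree $2m$. Let $P_V$ be the law of $VY_\delta+(\Id_p-VV^\top)Z'$, where $Z'\sim\gamma_p$ is independent of $Y_\delta$. Write $v_k=Ve_k$ and $v_k^\perp=Ve_k^\perp$, where $e_k^\perp\in\bR^2$ is a unit normal to $e_k$. The components of $P_V$ have parameters
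\[
\mu_k=\sqrt{1-\delta}\,a(\lambda_k)v_k,\qquad
\Sigma_k=\Id_p-(1-\delta)\big(v_k^\perp(v_k^\perp)^\top+\lambda_kv_kv_k^\top\big).
\]

\emph{Proof of (i).} The eigenvalues of $\Sigma_k$ are $\delta$, $1-(1-\delta)\lambda_k$ and $1$. The smallest one is simple, with eigenvector $v_k^\perp$. This gives the bounds on $\Sigma_k$ and $M$.

For $k\ne l$ we have $|\langle v_k^\perp,v_l\rangle|\geq(2/\pi)K^{-2}$. Also $1-\lambda_k\geq m^{-6}\geq K^{-3}$ and $a(\lambda_k)^2\geq K^{-3}$. Hence, for $\delta>0$,
\[
\|\Sigma_k^{-1/2}(\mu_k-\mu_l)\|^2\geq\delta^{-1}\langle v_k^\perp,\mu_l\rangle^2\geq K^{-8}/\delta .
\]
Let $X\sim P_{V,k}$. Then $\langle v_k^\perp,X\rangle\sim N(0,\delta)$. Given this variable, $\langle v_l^\perp,X\rangle$ is Gaussian with standard deviation $\sigma\geq(2/\pi)K^{-7/2}$. Bounding its density gives
\[
\bP\big(|\langle v_l^\perp,X\rangle|\leq|\langle v_k^\perp,X\rangle|\big)\leq\frac{2\,\E|\langle v_k^\perp,X\rangle|}{\sigma\sqrt{2\pi}}\leq K^{7/2}\sqrt\delta .
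\]
Applied to $(k,l)$ and $(l,k)$, this proves the total variation bound. A union bound over $l$ proves the accuracy bound for the rule $\hat z(x)=\arg\min_k|\langle v_k^\perp,x\rangle|$.

\emph{Correlation bounds.} Assume for now that $\delta>0$. For a planar law whose density relative to $\gamma_2$ lies in $L^2(\gamma_2)$, let $\zeta_j$ be the degree-$j$ part of the Hermite expansion of that density. Put $\Xi(\rho)=\sum_{j\geq0}\rho^j\|\zeta_j\|^2$.

The normalized Hermite polynomials $h_j$ satisfy $\E h_j(\mu+\sqrt{1-s}\,g)=s^{j/2}h_j(\mu/\sqrt s)$ for $0<s<1$. By Mehler's formula,
\[
\sum_{j\geq0}\rho^js^jh_j(\mu/\sqrt s)^2=(1-\rho^2s^2)^{-1/2}\exp\Big(\frac{\rho\mu^2}{1+\rho s}\Big).
\]
Each component of $Y_\delta$ is a product of two such laws in its principal axes, and its mean has squared norm at most $\kappa/2$. Moreover $e^{\kappa/2}\leq m^2$ for large $m$. Thus each component satisfies
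\begin{equation}\label{eq:Xi}
\Xi(\rho)\leq\frac{m^{2\rho}}{1-\rho^2}\qquad(0\leq\rho<1).
\end{equation}
By convexity, so does the mixture.

Let $V,V'$ be independent random frames, let $\rho=\|V^\top V'\|_{\rm op}$, and put $u_V=dP_V/d\gamma_p-1$. Under $\gamma_p$, the vectors $V^\top x$ and $V'^\top x$ are standard Gaussian with cross-covariance $V^\top V'$. Expand in Hermite polynomials along the singular vectors of this matrix. Terms of different degrees are orthogonal, and degree $j$ contributes at most $\rho^j\|\zeta_j\|^2$ in absolute value. Moment matching gives $\zeta_1=\dots=\zeta_{2m}=0$. Hence the inner product in $L^2(\gamma_p)$ satisfies
\begin{equation}\label{eq:corr}
|\langle u_V,u_{V'}\rangle|\leq\sum_{j>2m}\rho^j\|\zeta_j\|^2\leq\rho^m\,\Xi(\sqrt\rho)\leq\frac{2m^2\rho^m}{1-\rho^2}.
\end{equation}

The squared norm of each column of $V^\top V'$ has the law $\mathrm{Beta}(1,(p-2)/2)$, and $\rho^2$ is at most the sum of the two squared norms. Also $1-\rho^2\geq\det(\Id_2-V'^\top VV^\top V')$. This determinant has Wilks' distribution: it is a product of independent $\mathrm{Beta}((p-2)/2,1)$ and $\mathrm{Beta}((p-3)/2,1)$ variables \cite[Chapter~8]{And}. The moments of the beta law give
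\begin{equation}\label{eq:rho}
\E\rho^{2t}\leq(4t/p)^t\quad(t=1,2,\dots),\qquad\E(1-\rho^2)^{-t}\leq4\quad\big(0\leq t\leq(p-3)/4\big).
\end{equation}
By \eqref{eq:corr}, \eqref{eq:rho} and the Cauchy--Schwarz inequality, every integer $s\geq1$ with $ms\leq\sqrt p/16$ satisfies
\begin{equation}\label{eq:moments}
\E|\langle u_V,u_{V'}\rangle|^s\leq2(2m^2)^s(4ms/p)^{ms/2}\leq2\big(2m^22^{-m}\big)^sp^{-ms/4}\leq p^{-ms/4}.
\end{equation}
The value $s=2$ is allowed because $m\leq\sqrt K/32\leq\sqrt p/32$.

For a single component, put $u_{V,k}=dP_{V,k}/d\gamma_p-1$. The same expansion and \eqref{eq:Xi} give
\[
|\langle u_{V,k},u_{V',k}\rangle|\leq\frac{p^{\rho}}{1-\rho^2}-1 .
\]
This is at most $Cp^{-1/4}\log p$ when $\rho\leq p^{-1/4}$. By \eqref{eq:rho} with $t=10$, the complementary event has probability at most $Cp^{-5}$. By the Cauchy--Schwarz inequality, it contributes at most $Cp^2p^{-5/2}$ to the second moment. Hence
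\begin{equation}\label{eq:single}
\E\langle u_{V,k},u_{V',k}\rangle^2\leq Cp^{-1/2}\log^2p .
\end{equation}

\emph{Proof of (ii).} Consider the signed measure $\Gamma=\E_V[(P_V-\gamma_p)\otimes(P_V-\gamma_p)]$. For $\delta>0$, its density relative to $\gamma_p\otimes\gamma_p$ has $L^2$ norm $(\E\langle u_V,u_{V'}\rangle^2)^{1/2}$. By \eqref{eq:moments}, the total variation norm of $\Gamma$ is at most $p^{-m/4}$. This bound persists at $\delta=0$, because the norm is lower semicontinuous under weak convergence. The same reasoning applies to each component, using \eqref{eq:single}. Integrating $\psi\otimes\psi$, we find that every measurable $\psi$ with $|\psi|\leq1$ satisfies
\begin{equation}\label{eq:query}
\E_V\big(\E_{P_V}\psi-\E_{\gamma_p}\psi\big)^2\leq p^{-m/4},\qquad
\E_V\big(\E_{P_{V,k}}\psi-\E_{\gamma_p}\psi\big)^2\leq Cp^{-1/4}\log p .
\end{equation}

Let the oracle return $\E_{\gamma_p}\psi$ whenever this is a valid answer, and $\E_{P_V}\psi$ otherwise. Fix the randomness of the algorithm and run it with the answers $\E_{\gamma_p}\psi$. This produces at most $q$ queries and a rule $\hat z_0$, none of which depends on $V$. By \eqref{eq:query} and Chebyshev's inequality, the actual run differs from this one with probability at most $q\tau^{-2}p^{-m/4}$.

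It remains to bound the accuracy of $\hat z_0$. Let $d_{kl}=P_{V,k}(\hat z_0=l)-\gamma_p(\hat z_0=l)$. Apply the second bound in \eqref{eq:query} to $\psi=\sum_l\pm\mathbf 1\{\hat z_0=l\}$ and average over independent signs. This gives $\E_V\sum_ld_{kl}^2\leq Cp^{-1/4}\log p$. For every permutation $\pi$,
\[
\sum_kw_kP_{V,k}\big(\hat z_0=\pi(k)\big)\leq\max_kw_k+\sum_kw_k\Big(\sum_ld_{kl}^2\Big)^{1/2}.
\]
The last term has expectation at most $Cp^{-1/8}\sqrt{\log p}$, which is at most $p^{-1/10}$ since $p\geq K_0$. This proves (ii).

\emph{Proof of (iii).} For $\delta>0$, the likelihood ratio of $\mathbf X$ to $\mathbf X^0$ is
\[
\E_V\prod_{i=1}^n\big(1+u_V(x_i)\big)=\sum_{T\subseteq[n]}L_T,\qquad L_T=\E_V\prod_{i\in T}u_V(x_i).
\]
The functions $L_T$ are orthogonal under $\gamma_p^{\otimes n}$, and $\|L_T\|^2=\E\langle u_V,u_{V'}\rangle^{|T|}$. Each $u_V$ is orthogonal to the polynomials of degree at most $2m$. So $L_T$ is orthogonal to $\Phi$ unless $(2m+1)|T|\leq\sqrt p/8$, and in that case \eqref{eq:moments} applies. By the Cauchy--Schwarz inequality,
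\[
|\E\Phi(\mathbf X)-\E\Phi(\mathbf X^0)|^2\leq\mathrm{Var}\,\Phi(\mathbf X^0)\sum_{s\geq1}\big(np^{-m/4}\big)^s\leq2p^{-m/20}\,\mathrm{Var}\,\Phi(\mathbf X^0).
\]
The case $\delta=0$ follows because $\E\Phi(\mathbf X)$ is continuous in $\delta$. \hfill$\blacksquare$

\subsubsection{Proof of Proposition~\ref{prop:converse}}

Let $L=\log(2/w)$ and $t_0=2\lceil L\rceil$. Suppose that a draw $X$ from the mixture matches the moments of $\gamma_p$ up to an even degree $t\geq t_0$. For every unit vector $v$, Jensen's inequality gives
\[
w\langle v,\mu_k\rangle^{t_0}\leq\E g^{t_0}\leq t_0^{t_0/2}.
\]
So $\|\mu_k\|\leq C_2\sqrt L$ for all $k$, with $C_2$ universal.

Now let $v$ be a bottom unit eigenvector of $\Sigma_1$. Then $\Delta^2\leq4C_2^2L/(v^\top\Sigma_1v)$. Since $\Sigma_l\preceq M\Sigma_1$ for all $l$, the assumption $\Delta^2\geq16C_2^2ML$ implies $v^\top\Sigma_lv\leq1/4$ for all $l$. Minkowski's inequality within each component yields
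\[
\|g\|_{L^t}=\|\langle v,X\rangle\|_{L^t}\leq C_2\sqrt L+\tfrac12\|g\|_{L^t}.
\]
As $\|g\|_{L^t}\geq\sqrt{t/e}$, we conclude that $t\leq4eC_2^2L$. \hfill$\blacksquare$

\end{document}
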